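\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{ass}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ep}{\varepsilon}
\newcommand{\tX}{\widetilde X}
\newcommand{\st}{\mathsf t}
\newcommand{\sfb}{\mathsf b}
\newcommand{\sN}{\mathscr N}
\newcommand{\sG}{\mathscr G}
\newcommand{\sK}{\mathscr K}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Asymptotic Equivalence of Integrated and Direct Observations for
Multidimensional Second-Order Jump-Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a second-order jump-diffusion model the process $X$ is latent, and only its
time integral is recorded, at $n$ times with spacing $\Delta\to0$. We ask when
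these data carry the same statistical information as a direct sample of $X$.
The process takes values in $\R^d$. Its drift is $s$-H\"older and at most of
order $\log(1/\Delta)$. Its diffusion matrix is $\beta$-H\"older, bounded and
uniformly elliptic. Its jump kernel is $\gamma$-H\"older in $L^1$ with bounded
total rate, and its initial density is H\"older in $L^1$. All four are unknown,
and no stationarity, reversibility or recurrence is assumed. Let
$s,\gamma\in[0,1]$ and $\beta\in[1,3]$, and let the radius of the class be large
enough. On a bounded time span, the two experiments are asymptotically
equivalent in Le Cam's sense if and only if $s>0$, $\gamma>0$ and $\beta>1$,
whatever the dimension. On a span $n\Delta\asymp\Delta^{-\alpha}$ they are
equivalent if and only if $\alpha<r=\min(s,\gamma/2)$, provided that
$\beta\ge(1+r)/(1-r)$. The equivalence is realized by explicit procedures that
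convert either sample into the other with vanishing error in total variation.
\end{abstract}

\section{Introduction}

A jump-diffusion in $\R^d$ solves
\begin{equation}\label{1.1}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t+dJ_t,
\end{equation}
where $W$ is a standard Brownian motion, $a=\sigma\sigma^\top$ is the diffusion
matrix, and $J$ moves the process from $x$ into $dx'$ at rate
$\nu(x,x')\,dx'$. Often $X$ is a rate that cannot be measured itself. One sees
the position of a particle but not its velocity, or the integrated variance of
an asset but not its spot variance. This leads to the second-order model
\begin{equation}\label{1.2}
\left\{\begin{array}{l}
dY_t=X_t\,dt,\\
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t+dJ_t ,
\end{array}\right.
\end{equation}
in which the data are the averages
$\tX_i=(Y_{i\Delta}-Y_{(i-1)\Delta})/\Delta$, $i=1,\dots,n$.

Inference for (\ref{1.2}) has mostly been developed one estimator at a time.
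Without jumps, Ditlevsen and S{\o}rensen \cite{ds} and Gloter \cite{gl} treated
parametric models. Nicolau \cite{ni} introduced kernel estimators, Comte,
Genon-Catalot and Rozenholc \cite{cgr} gave adaptive estimators, and Ji and Zhu
\cite{jz} obtained uniform rates. With jumps, Song and Wang \cite{sw} studied
local linear estimators with Gamma kernels. Their method is to compare an
estimator built on $\tX_i$ with the same estimator built on $X_{i\Delta}$. They
leave open both the nonstationary case and the separate estimation of the
diffusion and jump components.

Such comparisons are delicate, because $\tX_i$ does not behave like
$X_{i\Delta}$. For Brownian motion its increments have variance $2\Delta/3$ and
correlation $1/4$ (Working \cite{wo}). A jump $z$ at relative position $v$ in a
sampling interval contributes $\frac32\{v^2+(1-v)^2\}z^2$ to the usual rescaled
sum of squared increments. For uniform $v$, this has mean $z^2$ but second
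moment $\frac{21}{20}z^4$. The question behind this literature is whether these
effects reflect a real loss of information, or whether every procedure for
direct data has an equally good counterpart for integrated data.

The closest earlier results are those of Gloter and Gobet \cite{gg} and their
multidimensional extension by Fukasawa and Ogihara \cite{fo}. They concern a
finite-dimensional volatility parameter of a continuous diffusion on a fixed
interval. They prove local asymptotic mixed normality, with the same information
as for direct observations. The global and nonparametric form of such a
statement is asymptotic equivalence in Le Cam's sense, as in Brown and Low
\cite{bl} and Nussbaum \cite{nu}. For diffusions, equivalence has been studied
with a known diffusion coefficient by Dalalyan and Rei{\ss} \cite{dr} and by
Genon-Catalot and Lar\'edo \cite{gcl}. Mariucci \cite{ma} and Rei{\ss}
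\cite{re} treated coefficients that are deterministic functions of time.

In this paper we prove that the integrated and the direct experiments for
(\ref{1.2}) are asymptotically equivalent. The dimension is arbitrary, and the
drift, the elliptic diffusion matrix and the finite-activity jump kernel are
unknown functions of the state. On a bounded time span we find the exact
H\"older smoothness needed. On polynomially growing spans we find the exact
critical exponent when the diffusion matrix is smooth enough.

For a constant diffusion matrix and no jumps, the conversion is essentially the
steady-state Kalman filter. When the matrix depends on the state, that filter
makes an error of order $\sqrt\Delta$ at each step, and $n$ such errors matter
even on a bounded span. We compute the nonlinear filter to first order and
remove the error by a quadratic correction. The main tool is Lemma \ref{l1},
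which turns one-step Hellinger bounds for a trial filter into a total variation
bound for the whole sample.

Several ingredients are classical. The use of pilot estimators in equivalence
proofs is as in \cite{nu}, and jumps are detected by thresholding as in
\cite{mr}. Matching Edgeworth terms by polynomial maps is the Cornish--Fisher
device, used for diffusions by Davie \cite{da}. Lemma \ref{l3} uses the
stratification method \cite{dls}. Without a hidden state, Lemma \ref{l1} is a
known bound by the Hellinger process \cite[Chapter V]{js}.

Section 2 describes the conversion and the assumptions. Section 3 states the
results, and Section 4 concludes. The technical lemmas and the proofs are in
Section 5.

\section{The Conversion Procedure and Assumptions}

Write $\Delta=\Delta_n$, $T=n\Delta$ and $X_i=X_{i\Delta}$, and call
$((i-1)\Delta,i\Delta]$ cell $i$. Put
\[
\ep=\sqrt\Delta,\quad N=\log(1/\Delta),\quad M=\lceil N^2\rceil,\quad
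\theta=2-\sqrt3,\quad K=1+\theta,\quad P=1/\sqrt{12}.
\]
The derivative $a'(y)$ is a linear map $v\mapsto a'(y)[v]$ into the symmetric
matrices. The procedure uses only $n$, $\Delta$, $d$ and the constants
$\beta,L$ of the assumptions below.

\medskip\noindent\textbf{Step 1 (rounds).} Group the cells into rounds from left
to right. The first round is a \emph{gap} made of cells $1,\dots,M$. A later
round that starts at cell $i$ is a gap made of cells $i,\dots,i+M-1$ if
$|\tX_i-\tX_{i-1}|>\ep N$. Otherwise it is an \emph{ordinary} round made of cell
$i$ alone. A \emph{run} is a maximal sequence of ordinary rounds.

\medskip\noindent\textbf{Step 2 (linear filter).} Let
\begin{equation}\label{2.1}
y_j=y_{j-1}+K(\tX_j-y_{j-1}),\qquad \zeta_j=(y_j-y_{j-1})/\ep .
\end{equation}
In a gap that starts at cell $i$, restart the recursion with
$y_{i+1}=\tX_{i+1}$. The \emph{core} of the data consists of the types of the
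rounds and the value of $y$ at the end of each round.

\medskip\noindent\textbf{Step 3 (pilot estimators).} For an ordinary round $i$,
take the preceding rounds $j$ of its run, keeping at most the last
$m^*=\lceil\Delta^{-\beta/(\beta+1)}\rceil$ of them. Fit
$\zeta_j\zeta_j^\top$ by least squares to a quadratic polynomial in $y_{j-1}$,
choosing the solution of minimal norm. Let $(\hat a_i,\hat\Gamma_i)$ be its value
and derivative at $y_{i-1}$. For each gap, let $\hat a_-$ and $\hat a_+$ be the
averages of $\zeta_j\zeta_j^\top$ over the $\lceil1/\ep\rceil$ ordinary rounds
before and after it. The first gap needs no $\hat a_-$. Project all these
estimates onto the convex sets $\{L^{-1}I\le a\le LI\}$ and $\{|\Gamma|\le L\}$.

\medskip\noindent\textbf{Step 4 (quadratic correction).} Given a pair
$(a,\Gamma)$ and a vector $w$, define a trilinear form $\st$ and a symmetric
bilinear form $\sfb_w$ by
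\[
\st(f,f';g)=\tfrac12f^\top\Gamma[ag]f',\qquad
\sfb_w(g,g)=\st(a^{-1}w,g;g)-2\st(g,g;a^{-1}w).
\]
Put $\eta=a^{-1}\zeta_i$. For a polynomial $R$ in $\zeta_i$, let
$\langle R\rangle$ be $R$ minus its mean under $\sN(0,a)$. At the end of each gap
set $w=u=D=0$. In an ordinary round, define vectors by the following identities
in $g\in\R^d$:
\begin{align}
w_i&=\theta^2\big(w_{i-1}+\tfrac{\sqrt3}{5}\zeta_i\big),\label{2.2}\\
u_i\cdot g&=-\theta u_{i-1}\cdot g-2\theta\,\sfb_{w_{i-1}}(\eta,g)
 +\tfrac{KP}{5}\big\langle3\st(\eta,g;\eta)-\st(\eta,\eta;g)\big\rangle,\label{2.3}\\
F_i\cdot g&=-u_{i-1}\cdot g-\sfb_{w_{i-1}}(\eta,g)
 +\tfrac1{10}\big\langle\st(\eta,g;\eta)\big\rangle.\label{2.4}
\end{align}
We write $u_i,F_i$ when each round uses the true pair
$(a(y_{i-1}),a'(y_{i-1}))$, and $\hat u_i,\hat F_i$ when it uses
$(\hat a_i,\hat\Gamma_i)$. The output is
\begin{equation}\label{2.5}
Z_i=y_i+\ep D_i,\qquad D_i=(1-\ep)D_{i-1}+\ep\hat F_i .
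\end{equation}

\medskip\noindent\textbf{Step 5 (filling the gaps).} Let $y$ and $y'$ be the
values of the filter just before a gap and at its end. We define two laws on
$(\R^d)^M$.
\begin{itemize}
\item $\sK^D(y',a_+)$ is the law of the grid values in the gap of a Brownian
motion with covariance $a_+$, translated so that it ends at $y'$.
\item $\sK^I(x,y',a_-,a_+)$ is the law of the cell averages of the following
path. Draw $\tau$ uniformly in the first cell, with $\tau=0$ for the first gap.
Up to $\tau$, run a Brownian motion with covariance $a_-$ from $x$. After $\tau$,
run an independent one with covariance $a_+$, translated so that the restarted
filter (\ref{2.1}) ends at $y'$.
\end{itemize}

The forward procedure $\Phi_n$ applies Steps 1--4 and fills each gap with a draw
from $\sK^D(y',\hat a_+)$.

The backward procedure $\Psi_n$ applies Step 1 to the $X_i$ and treats the values
at the ends of the rounds as $Z_i$. It solves (\ref{2.5}) successively for
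$\zeta_i$ with $|\zeta_i|\le N$, and sets $\tX_i=y_{i-1}+\ep\zeta_i/K$. It fills
each gap with a draw from $\sK^I(y+\ep e,y',\hat a_-,\hat a_+)$, where
$e\sim\sN(0,P\hat a_-)$. If some step of either procedure is undefined, its
output is zero.

\medskip
Fix $d\ge1$, $L\ge1$, $s,\gamma\in[0,1]$ and $\beta\in[1,3]$. Let $\Theta_n$ be
the set of all $\vartheta=(\mu,a,\nu,p_0)$ that satisfy Assumptions
\ref{a1}--\ref{a3}.

\begin{ass}\label{a1}
We have $|\mu|\le LN$, and $|\mu(x)-\mu(x')|\le L|x-x'|^s$ for $|x-x'|\le1$. Also
$L^{-1}I\le a\le LI$ and $\|a\|_{C^\beta}\le L$. For integer $\beta$, the norm
$C^\beta$ requires Lipschitz derivatives of order $\beta-1$.
\end{ass}

\begin{remark}
The factor $N$ allows us to truncate a linear mean-reverting drift at a level
that a light-tailed process is unlikely to reach before time $T$. The Vasicek
model with Gaussian jumps is covered in this way. Note that $\mu$ is the drift
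between jumps, so that any compensator is included in it.
\end{remark}

\begin{ass}\label{a2}
The rate $\lambda(x)=\int\nu(x,x')\,dx'$ is at most $L$, and for all $x,v,v'$,
\[
\int|\nu(x+v,x'+v')-\nu(x,x')|\,dx'\le L(|v|+|v'|)^\gamma .
\]
\end{ass}

\begin{remark}
Gaussian or exponential jumps with a bounded Lipschitz intensity have
$\gamma=1$, and $\nu=0$ is allowed. Assumptions \ref{a1} and \ref{a2} give
existence and uniqueness in law, by Girsanov's theorem and interlacing of the
jumps. We take $\sigma=a^{1/2}$.
\end{remark}

\begin{ass}\label{a3}
The unobserved initial value has a density $p_0$, and
$\int|p_0(x+v)-p_0(x)|\,dx\le L|v|^{1/2}$ for all $v$.
\end{ass}

\begin{ass}\label{a4}
$T=n\Delta\ge1$, and $\Delta\log n\to0$ as $n\to\infty$.
\end{ass}

\section{Large sample properties}

Let $\mathbb P^I_\vartheta$ and $\mathbb P^D_\vartheta$ be the laws of
$(\tX_1,\dots,\tX_n)$ and $(X_1,\dots,X_n)$, and let $\|\cdot\|$ denote total
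variation. The two experiments are \emph{asymptotically equivalent} if each
family of laws can be carried into the other by Markov kernels that do not
depend on $\vartheta$, with an error that tends to zero uniformly on $\Theta_n$.
Put
\[
\rho=\min\Big\{\frac\gamma2,\ \frac{\beta-1}{\beta+1}\Big\}.
\]

\begin{theorem}\label{thm1}
Under Assumptions \ref{a1}--\ref{a4}, suppose that
\begin{equation}\label{3.1}
T\Delta^s\to0\qquad\text{and}\qquad T\Delta^\rho\log^k(1/\Delta)\to0
\ \text{ for every }k .
\end{equation}
Then
\[
\sup_{\vartheta\in\Theta_n}\Big(\|\Phi_n\mathbb P^I_\vartheta-\mathbb P^D_\vartheta\|
+\|\Psi_n\mathbb P^D_\vartheta-\mathbb P^I_\vartheta\|\Big)\to0 .
\]
\end{theorem}

\begin{theorem}\label{thm2}
There is $L_0=L_0(d)$ with the following property. Under Assumptions
\ref{a1}--\ref{a4} with $L\ge L_0$, suppose that
$T\Delta^{\min(s,\,\gamma/2,\,\beta-1)}$ does not tend to zero. Then
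\[
\limsup_{n\to\infty}\ \inf_\Phi\sup_{\vartheta\in\Theta_n}
\|\Phi\mathbb P^I_\vartheta-\mathbb P^D_\vartheta\|>0,
\]
where the infimum is over all Markov kernels.
\end{theorem}

The two theorems together give the following characterizations.

\begin{corollary}
Let Assumptions \ref{a1}--\ref{a4} hold with $L\ge L_0$, in any dimension $d$.

(i) If $T$ is bounded, the experiments are asymptotically equivalent if and only
if $s>0$, $\gamma>0$ and $\beta>1$.

(ii) Let $r=\min(s,\gamma/2)$ and $\beta\ge(1+r)/(1-r)$, for instance $\beta=3$.
If $T\asymp\Delta^{-\alpha}$, the experiments are asymptotically equivalent if
and only if $\alpha<r$.

(iii) If $s<\rho$, the experiments are asymptotically equivalent if and only if
$n\Delta^{1+s}\to0$.
\end{corollary}

\begin{remark}
Under (\ref{3.1}), any statistic computed from the output of $\Phi_n$ has, up to
$o(1)$ in total variation, the law that it would have on direct data. Limit laws,
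coverage probabilities and powers of tests therefore carry over with the same
constants, at every parameter in $\Theta_n$. This applies to Gamma kernel
estimators, to data-driven bandwidths, and to the threshold estimators of
\cite{mr} that separate the diffusion from the jumps. The kernel $\Psi_n$
transfers lower bounds. In particular, for uniformly bounded losses, the minimax
risks of the two experiments over any subset of $\Theta_n$ differ by $o(1)$.
\end{remark}

\begin{remark}
The sampling and bandwidth conditions of \cite[Theorem 2]{sw} imply
$T=O(\Delta^{-5/12})$. They therefore satisfy (\ref{3.1}) when $s\ge1/2$,
$\gamma=1$ and $\beta=3$.
\end{remark}

\section{Conclusion}

For elliptic jump-diffusions with finite jump activity, integration loses no
information asymptotically under (\ref{3.1}). The integrated data can be converted
once and then analysed by any method for direct samples. The conversion estimates
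neither the drift nor the jump law, and the smoothness it needs does not grow
with the dimension.

Our conditions are not shown to be sharp in every case. When $T\to\infty$, the
diffusion matrix enters Theorem \ref{thm1} through the exponent
$(\beta-1)/(\beta+1)$ and Theorem \ref{thm2} through $\beta-1$. The condition on
the jumps is sharp in its exponent, but carries logarithmic factors. Infinite
jump activity and degenerate diffusion matrices are not treated.

\section{Proofs}

\subsection{Some Technical Lemmas with Proofs}

In Sections 5.1 and 5.2 we assume (\ref{3.1}). Thus $s>0$, $0<\rho\le1/2$ and
$n\le\Delta^{-2}$ for large $n$. The constants $C,c$ may change from line to
line, and all bounds are uniform on $\Theta_n$. A quantity is \emph{negligible}
if it is $O(\ep^k)$ for every $k$, as $e^{-cN^2}$ is. A polynomial of bounded
degree is \emph{moderate} if its coefficients are at most $N^C$. The abbreviation
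w.h.p.\ means with probability tending to one.

We write $H^2(m,m')=\int(\sqrt{dm}-\sqrt{dm'})^2$. This quantity is convex,
decreases under Markov kernels, and is subadditive over products of probability
measures. It is bounded by the $L^1$ distance and, for probability measures, by
the Kullback--Leibler divergence.

\begin{lemma}\label{l1}
Let $(o_k,e_k)_{k\le n}$ be observed and hidden variables with law $\mathbb P$,
where $e_0$ is constant. Suppose that the law of $(o_k,e_k)$ given the past is a
kernel that depends on $o_1,\dots,o_{k-1}$ and $e_{k-1}$. Let $Q$ be a law of the
observations with kernels $q_k$. Let $\pi_k(o_1,\dots,o_k;de)$ be arbitrary
kernels, and let $\pi_0$ be the law of $e_0$.

For a given history $o_1,\dots,o_{k-1}$, let $J$ be the law of
$(e_{k-1},o_k,e_k)$ when $e_{k-1}\sim\pi_{k-1}$, and let $J_2$ be its
$(o_k,e_k)$-marginal. Suppose that
\[
H^2(J_2,\,q_k\otimes\pi_k)\le\ell_k\qquad\text{and}\qquad H^2(J,m)\le\ell_k
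\]
for some law $m$ under which the squared maximal correlation between $e_{k-1}$
and $(o_k,e_k)$ is at most $1-c_0$. Both $\ell_k$ and $m$ may depend on the
history. Then the law of the observations under $\mathbb P$ is within
$C(c_0)\sqrt{\bar\ell}$ of $Q$ in total variation, where
$\bar\ell=\sum_kE_Q\ell_k$.
\end{lemma}

\begin{proof}
For two laws $m,m'$ at Hellinger distance $H$,
\begin{align}
\big|\|g\|_{L^2(m)}-\|g\|_{L^2(m')}\big|&\le H&&\text{if }|g|\le1,\label{5.1}\\
|m'(g)-m(g)|&\le2H\sqrt{\operatorname{Var}_mg}+H^2&&\text{if }0\le g\le1.\label{5.2}
\end{align}
The first is the triangle inequality. For the second, integrate $g-m(g)$ against
$dm'-dm=2\sqrt{dm}\,(\sqrt{dm'}-\sqrt{dm})+(\sqrt{dm'}-\sqrt{dm})^2$.

Fix an event $A$ of the observations. Let $g_k(o_1,\dots,o_k,e_k)$ be its
conditional probability under $\mathbb P$, defined everywhere by backward
recursion. Put $V_k=\operatorname{Var}_Jg_k$. The correlation bound gives
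$\|g_k-g_{k-1}\|^2_{L^2(m)}\ge c_0\operatorname{Var}_mg_k$. Applying
(\ref{5.1}) twice, we get
$\|g_k-g_{k-1}\|_{L^2(J)}\ge\sqrt{c_0V_k}-2\sqrt{\ell_k}$. Since $g_{k-1}$ is
the conditional mean of $g_k$ under $J$,
\[
J(g_k^2)-\pi_{k-1}(g_{k-1}^2)=\|g_k-g_{k-1}\|^2_{L^2(J)}\ge\tfrac12c_0V_k-4\ell_k .
\]
Now apply (\ref{5.2}) to $g_k^2$, whose variance is at most $4V_k$. This gives
\[
(q_k\otimes\pi_k)(g_k^2)-\pi_{k-1}(g_{k-1}^2)\ge\tfrac14c_0V_k-C\ell_k .
\]
The $Q$-expectations of the left sides telescope, so
$\sum_kE_QV_k\le C(1+\bar\ell)$. Telescoping again and using (\ref{5.2}),
\[
|Q(A)-\mathbb P(A)|=\Big|\sum_kE_Q\{(q_k\otimes\pi_k)(g_k)-J(g_k)\}\Big|
\le C\sqrt{\bar\ell(1+\bar\ell)}+\bar\ell .
\]
We may assume $\bar\ell\le1$, and the result follows.
\end{proof}

We next set up a calculus for first-order Edgeworth expansions. All covariance
matrices $\Sigma$ below have their eigenvalues in a fixed compact subset of
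$(0,\infty)$. For $G\sim\sN(0,\Sigma)$, the \emph{symbol} of a polynomial $S$ is
\[
S^\sharp(f)=E[S(G)e^{f\cdot G}]/Ee^{f\cdot G}=ES(G+\Sigma f).
\]
The map $S\mapsto S^\sharp$ is a bijection on polynomials of degree at most
three. With $\eta=\Sigma^{-1}G$, the symbols of $\eta$ and
$\eta\eta^\top-\Sigma^{-1}$ are $f$ and $ff^\top$.

Let $p=S^\sharp$ have degree at most three and $p(0)=0$. Let $\sG(\Sigma;p)$ be
the law with density $1+[\ep S]-E[\ep S(G)]$ relative to $\sN(0,\Sigma)$, where
the brackets denote clipping to $[-\frac14,\frac14]$. This density lies in
$[\frac12,\frac32]$. If $p$ is moderate, it differs from $1+\ep S$ by a negligible
amount, both in every $L^k$ and uniformly on balls of radius $CN$. Also
\begin{equation}\label{5.3}
H(\sG(\Sigma;p),\sG(\Sigma;p'))\le C\ep|p-p'|,
\end{equation}
where $|\cdot|$ is a norm on the coefficients.

\begin{lemma}\label{l2}
Let $p$ be moderate. The following statements hold up to a Hellinger distance of
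$N^C(\chi+\ep^2)$, with $\chi=0$ in (iii) and (iv).

(i) Suppose that on the ball $|z|\le2N$ a map has the form $z+\ep F(z)+R(z)$.
Here $F$ is moderate and quadratic, and $R$ is $C^1$ with
$|R|+|\partial R|\le\chi$. Then the map carries $\sG(\Sigma;p)$ to
$\sG(\Sigma;p+f\cdot F^\sharp(f))$.

(ii) If $|\Sigma_1|\le N^C$ and $|\Sigma'-\Sigma-\ep\Sigma_1|\le\chi$, then
$\sG(\Sigma';p)$ equals $\sG(\Sigma;p+\frac12f^\top\Sigma_1f)$.

(iii) A fixed surjective linear map $A$ carries $\sG(\Sigma;p)$ to
$\sG(A\Sigma A^\top;p\circ A^\top)$.

(iv) Let $\Sigma=\Sigma_1\oplus\Sigma_2$, and let $p_z(g)$ be the polynomial
whose symbol in $z$ is $p(f,g)-p(f,0)$. Then $\sG(\Sigma;p)$ is obtained by
drawing $z$ from $\sG(\Sigma_1;p(\cdot,0))$, and then the second component from
$\sG(\Sigma_2;p_z)$.
\end{lemma}

\begin{proof}
When one of two densities relative to a probability measure is bounded below,
their Hellinger distance is at most a constant times their $L^2$ distance. Hence
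(iii) follows by taking the conditional expectation of $1+\ep S$, and (iv) by
multiplying the two densities.

In (i) and (ii) we may assume that $N^C\chi$ is small. The map in (i) is then
injective on the ball of radius $2N$, and the image of this ball contains the
ball of radius $N$. On the smaller ball the inverse is
$z-\ep F(z)+O(N^C(\chi+\ep^2))$ in the $C^1$ norm. Let $\varphi$ be the density
of $\sN(0,\Sigma)$. By the change of variables formula, the image of the law
restricted to the larger ball has relative density
\[
1+\ep S-\ep\operatorname{div}(\varphi F)/\varphi+O(N^C(\chi+\ep^2))
\]
on the smaller ball. All remaining masses are negligible. Integration by parts
shows that $-\operatorname{div}(\varphi F)/\varphi$ has symbol
$f\cdot F^\sharp(f)$, which proves (i). For (ii), expand the ratio of the two
Gaussian densities on the ball of radius $N$.
\end{proof}

\begin{lemma}\label{l3}
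Let $\nu=0$, and let $X$ start from $y+\ep e$ with $|e|\le N^C$. Put
$V_t=(X_{t\Delta}-y)/\ep$ and $U=(\int_0^1V_t\,dt-e,\ V_1-e)$. Identify a linear
functional of $U$ with the affine function $\phi:[0,1]\to\R^d$ for which it
equals $\int_0^1\phi_t\cdot dV_t$. Evaluate $\mu$, $a$ and $\Gamma=a'$ at $y$.
Let $\Sigma_y$ have the quadratic form $\int_0^1\phi_t^\top a\phi_t\,dt$, and let
\[
p_e(\phi)=\int_0^1\Big\{\mu\cdot\phi_t+\tfrac12\phi_t^\top
\Gamma\Big[e+a\int_0^t\phi\Big]\phi_t\Big\}\,dt .
\]
Then the law of $U$ is within Hellinger distance
$C\ep^{1+s}(1+|e|)+\ep^{1+\rho}N^C$ of $\sG(\Sigma_y;p_e)$.
\end{lemma}

\begin{proof}
With a rescaled Brownian motion $W$, we have
$dV=\ep\mu(y+\ep V)\,dt+\sigma(y+\ep V)\,dW$. By Girsanov's theorem, replacing
the drift by $\ep\mu(y)$ costs at most $C\ep^{2+2s}(1+|e|)^2$ in
Kullback--Leibler divergence. We make this replacement.

Let $G(W)=(\int_0^1W_t\,dt,W_1)$. For $c=(c_1,c_2)\in\R^{2d}$, put
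$h_t(c)=tc_2+6t(1-t)(c_1-c_2/2)$. Then $G(h(c))=c$, and $W-h(G(W))$ is
independent of $G(W)$. Let $V^c$ be the solution driven by $W^c=W+h(c)$. Write
$V^c=V^{0,c}+\ep V^{1,c}+R^c$, where
\[
V^{0,c}=e+\sigma(y)W^c,\qquad
V^{1,c}_t=\mu(y)t+\int_0^t\sigma'(y)[V^{0,c}]\,dW^c .
\]
Since $\sigma'$ is bounded and $\rho$-H\"older, $V^c$ has a version that is $C^1$
in $c$, and its derivative solves the differentiated equation
\cite[Section 4.6]{ku}. Let $|c|,|c'|\le CN$, and measure processes by the $L^k$
norm of their supremum over $[0,1]$. By the Burkholder and Gronwall inequalities,
$V^c-V^{0,c}$ and its derivative are $O(\ep N^C)$. The increment of this
derivative between $c$ and $c'$ is $O(\ep N^C|c-c'|^\rho)$. Now
\[
R^c_t=\int_0^t\big\{\psi(V^c)+\ep\sigma'(y)[V^c-V^{0,c}]\big\}\,dW^c,
\]
where $\psi(v)=\sigma(y+\ep v)-\sigma(y)-\ep\sigma'(y)[v]$. We have
$\psi(0)=0$ and $\psi'(0)=0$, and $\psi'$ has $\rho$-H\"older constant
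$C\ep^{1+\rho}$. So $R^c$ satisfies the same three bounds with $\ep^{1+\rho}$ in
place of $\ep$. Kolmogorov's criterion with $k>2d/\rho$ gives
\[
E\sup_{|c|\le CN}\ \sup_{t\le1}\,(|R^c_t|+|\partial_cR_t^c|)^2\le\ep^{2+2\rho}N^C .
\]

Let $G'$ be an independent copy of $G(W)$. Then
$\widetilde W=W+h(G'-G(W))$ is a Brownian motion, and $V^{G'-G(W)}$ is the
solution that it drives. Indeed, for each fixed $c$, the process $V^c$ is almost
surely the strong solution map applied to $W^c$. Fubini's theorem then applies,
because $G'$ has a density.

Given $W$, the vector $U$ is therefore a function of $\sigma(y)G'\sim
\sN(0,\Sigma_y)$ of the form in Lemma \ref{l2}(i). Its quadratic part $F$ comes
from $V^{1,c}$. Outside a negligible event, $|G(W)|\le N$ and $F$ is moderate,
since its coefficients lie in the Wiener chaoses of order at most two. Apply
Lemma \ref{l2}(i) and average over $W$, using the convexity of $H^2$.

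The averaged symbol is the mean of $\int\phi\cdot dV^1$ after tilting by
$\exp\int\phi^\top\sigma(y)\,d\widetilde W$. The tilt gives $\widetilde W$ the
drift $\sigma(y)^\top\phi$. Since
$\phi^\top\sigma'[v]\sigma^\top\phi=\frac12\phi^\top\Gamma[v]\phi$, this mean is
$p_e(\phi)$.
\end{proof}

We now replace the rounds of Step 1 by the \emph{true rounds}, in which a gap
after the first starts at cell $i$ exactly when that cell contains a jump. To
justify this, observe that the following statements hold w.h.p.
\begin{itemize}
\item[(a)] The jumps are at least $3/\ep$ cells away from each other and from the
ends of $[0,T]$. This fails with probability at most $CT\ep$.
\item[(b)] The continuous part of $X$ oscillates by at most $\ep N$ over any two
consecutive cells. It oscillates by at most $C\ep\sqrt m\,N$ over any
$m\le1/\Delta$ consecutive cells. Both follow from the exponential martingale
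inequality.
\item[(c)] Every jump $z$, at relative position $v$ in its cell, satisfies
$\min(v,1-v)|z|>2\ep N$.
\end{itemize}
For (c), translate a half-space in Assumption \ref{a2}. This shows that jumps of
size at most $x$ have rate at most $L(2x)^\gamma$. The expected number of
violations is thus at most
$CT\int_0^1\min\{1,(\ep N/v)^\gamma\}\,dv\le CT\ep^\gamma N^2$.

Under (a)--(c), Step 1 returns the true rounds from either sample, and no gap
extends beyond cell $n$. We may therefore regard both samples as labelled by the
true rounds. We add empty rounds at the end so that there are exactly $n$.

\begin{lemma}\label{l4}
Let $X_{i-1}=y+\ep e$ with $|e|\le N^C$, and restrict to the event that cell $i$
contains a jump. Let $y'$ be the last value of the filter in the gap, and let
$e'=(X_{i+M-1}-y')/\ep$. Up to $\Delta\ep^\gamma N^C$ in $L^1$, the joint law of
the averages in the gap and $e'$ is
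\begin{equation}\label{5.4}
\Delta\int\nu(y,y')\,\sK^I(y+\ep e,y',a(y),a(y'))\otimes\sN(0,Pa(y'))\,dy' .
\end{equation}
With the same error, the law of the grid values in the gap is
$\Delta\int\nu(y,y')\sK^D(y',a(y'))\,dy'$. For the first gap both statements hold
with $p_0$ in place of $\Delta\nu(y,\cdot)$, and with error $o(1)$.
\end{lemma}

\begin{proof}
We state all errors after division by $\Delta$. Up to $O(M\Delta)$, the path is
built as follows. Run the continuous diffusion up to a uniform time $\tau$ in
cell $i$. Choose $\xi$ with density $\nu(X_{\tau-},\cdot)$. Then run the
continuous diffusion from $\xi$. Replacing the density by $\nu(y,\cdot)$ costs
$\ep^\gamma N^C$.

The grid and $\tau$ cut the gap into $M+1$ pieces, and only their averages and
endpoints matter. By Lemma \ref{l3}, we may replace the two diffusions by
Brownian motions with covariances $a(y)$ and $a(\xi)$, at cost $\ep N^C$. The
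lemma also applies to the two partial cells, because Brownian rescaling to a full
cell preserves Assumption \ref{a1}.

Write $y'=\xi+\ep b$. For direct data, $y'$ denotes the endpoint. Given $\tau$ and
$\xi$, we have $b\sim\sN(0,v_0a(\xi))$ with $0<v_0\le CM$. Relative to $\xi$, the
averages and endpoints after $\tau$ are linear functions of $b$ and of at most
$2M$ further independent $\sN(0,a(\xi))$ vectors. These linear functions do not
depend on $a$. Changing the covariance of the further vectors to $a(y')$ costs
$\ep N^C$.

The pair $(y',b)$ has density $\nu(y,y'-\ep b)\,\varphi_{v_0a(y'-\ep b)}(b)$, where
$\varphi_\Sigma$ is the centred Gaussian density. For admissible matrices
$a,\tilde a$ we have
\[
\varphi_{v_0a}\le C\varphi_{2Lv_0I},\qquad
|\varphi_{v_0a}-\varphi_{v_0\tilde a}|\le C|a-\tilde a|\,\varphi_{2Lv_0I}.
\]
By Assumption \ref{a2}, the density of $(y',b)$ is therefore within
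$\ep^\gamma N^C$ of $\nu(y,y')\varphi_{v_0a(y')}(b)$ in $L^1$. This yields the
kernels $\sK^I$ and $\sK^D$.

It remains to treat $e'$. Given $y'$, $\tau$, and the averages after $\tau$
relative to $\xi$, the endpoint is Gaussian and is described by the exact Kalman
filter. Its variance factors satisfy $P_{j+1}=(4P_j+1)/(12P_j+4)$, and its gains
are $K_j=(6P_j+3)/(6P_j+2)$. The first map contracts $[0,\infty)$ by a factor of
at least four. Its fixed point is $P$, and the corresponding gain is $K$. At each
step, the difference between the exact filter and (\ref{2.1}) is multiplied by
$-\theta$, and $K_j-K$ times an innovation is added. Thus the conditional law of
$e'$ is on average within $C2^{-M}$ of $\sN(0,Pa(y'))$, which is negligible.

The first gap is treated in the same way, using Assumption \ref{a3}.
\end{proof}

We can now describe the law of the integrated sample. For a history with current
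values $(y,w,u)$, evaluate $\mu,a,\st,\sfb$ at $y$ and put
\begin{align*}
p^\pi(g)&=\{K^{-1}u+(K^{-1}-\tfrac12)\mu\}\cdot g+K^{-2}\sfb_w(g,g)+\tfrac1{30}\st(g,g;g),\\
p^q(f)&=(\mu+u)\cdot f+\sfb_w(f,f)+\tfrac25\st(f,f;f).
\end{align*}
Our trial filter for the hidden variable $e=(X-y)/\ep$ is $\pi=\sG(Pa;p^\pi)$.

Define a law $Q$ of the labelled integrated sample as follows. With probability
$1-\Delta\lambda(y)$, the next round is ordinary and $\zeta\sim\sG(a;p^q)$.
Otherwise it is a gap, whose averages follow (\ref{5.4}) integrated against
$\pi(de)$. The first gap uses $p_0$.

Under $Q$, the event that $|\zeta_i|>N$ in some ordinary round is negligible.
Outside this event, $w,u,\hat u,\hat F$ and $D$ are at most $N^C$, because
$\theta<1$.

\begin{lemma}\label{l5}
The law of the labelled integrated sample is within $o(1)$ of $Q$ in total
variation.
\end{lemma}

\begin{proof}
We apply Lemma \ref{l1}. For the first round, $\ell_1=o(1)$ by Lemma \ref{l4} and
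(\ref{5.3}). Histories with some $|\zeta_i|>N$ contribute a negligible amount, and
empty rounds contribute nothing. By (\ref{3.1}), it suffices to obtain
\begin{equation}\label{5.5}
\ell_k\le C\Delta^{1+s}+\Delta^{1+\rho}N^C
\end{equation}
for all other histories. The gap branch contributes at most
$\Delta\ep^\gamma N^C$, by Lemma \ref{l4} and (\ref{5.3}).

On the ordinary branch, the path has density $\exp(-\int\lambda(X_t)\,dt)
=1+O(\Delta)$ relative to the continuous diffusion. This factor and the factor
$1-\Delta\lambda(y)$ cost $O(\Delta^2)$ in $H^2$. So we may take $\nu=0$ there.

In the notation of Lemma \ref{l3}, $\zeta=K\int_0^1V_t\,dt$, and the new hidden
variable is $e'=V_1-\zeta$. Hence
\[
f\cdot\zeta+g\cdot e'=f_0\cdot e+\int_0^1\phi_t\cdot dV_t,\qquad
\phi_t=(1-t)f_0+tf_1,
\]
where $f_0=Kf-\theta g$ and $f_1=g$. Let $e\sim\pi$. By Lemmas \ref{l3} and
\ref{l2}(iv), the law of $(e,U)$ is within the error (\ref{5.5}) of a law
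$\sG(Pa\oplus\Sigma_y;\cdot)$. We have the identities
\[
K^2(P+\tfrac13)=K(P+\tfrac12)=1 .
\]
They show that $(\zeta,e')$ has covariance $a\oplus Pa$ under the underlying
Gaussian law. By Lemma \ref{l2}(iii), the law of $(\zeta,e')$ is within
(\ref{5.5}) of $\sG(a\oplus Pa;p)$, where
\[
p(f,g)=p^\pi(f_0)+\tfrac12\mu\cdot(f_0+f_1)
+\int_0^1\st\Big(\phi_t,\phi_t;Pf_0+\int_0^t\phi\Big)dt .
\]
With $\st_{jkl}=\st(f_j,f_k;f_l)$, the integral equals
\[
\tfrac P3(\st_{000}+\st_{010}+\st_{110})
+\tfrac1{60}(4\st_{000}+7\st_{010}+9\st_{110}+\st_{001}+3\st_{011}+6\st_{111}).
\]
Substitute $f_0$, $f_1$ and the values of $\theta,K,P$, and use the symmetry of
$\st$ in its first two arguments. This gives
\begin{align}
p(f,g)={}&p^q(f)+\{-\theta K^{-1}u+(K^{-1}-\tfrac12)\mu\}\cdot g\nonumber\\
&-2\theta K^{-1}\sfb_w(f,g)+\tfrac P5\{3\st(f,g;f)-\st(f,f;g)\}\nonumber\\
&+\theta^2K^{-2}\sfb_w(g,g)+\tfrac{\theta P}5\{\st(f,g;g)-2\st(g,g;f)\}\nonumber\\
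&+P\,\st(g,g;f)+\tfrac1{30}\st(g,g;g).\label{5.6}
\end{align}

By Lemma \ref{l2}(iv), the marginal of $\zeta$ is $\sG(a;p^q)$. The conditional
symbol of $e'$ is obtained from the other terms of (\ref{5.6}) by replacing $f$
with $\eta=a^{-1}\zeta$ and centring the terms that are quadratic in $\eta$. We
identify it term by term.
\begin{itemize}
\item The terms linear in $g$ give the linear part of $p^\pi$, with $u$ updated by
(\ref{2.3}).
\item The third line gives $K^{-2}\sfb_{w'}(g,g)$, with $w'$ as in (\ref{2.2}),
because $K^2\theta P=\sqrt3\,\theta^2$.
\item The term $P\st(g,g;\eta)=\frac P2g^\top\Gamma[\zeta]g$ changes the covariance
from $Pa(y)$ to $Pa(y+\ep\zeta)$, by Lemma \ref{l2}(ii).
\item The last term is the cubic part of $p^\pi$.
\end{itemize}
Finally, we move the coefficients of $p^\pi$ from $y$ to $y+\ep\zeta$. By
(\ref{5.3}), for $|\zeta|\le N$ this costs at most
$C\ep^{1+s}(1+|\zeta|)+\ep^{1+\rho}N^C$ in $H$. The first condition of Lemma
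\ref{l1} therefore holds with (\ref{5.5}).

For the second condition, let $m$ consist of two parts. The ordinary part is the
law $\sG(Pa\oplus\Sigma_y;\cdot)$ above, with weight $1-\Delta\lambda(y)$. The gap
part is $\pi(de)$ times (\ref{5.4}). Then $H^2(J,m)$ obeys (\ref{5.5}).

Under the underlying Gaussian law $m_0$, the squared canonical correlations
between $e$ and $(\zeta,e')$ equal $4P/(1+4P)<1$. For Gaussian vectors the largest
canonical correlation is the maximal correlation \cite[Chapter 10]{ja}. Moreover,
$m\ge m_0/4$, and the $e$-marginal of $m$ is at most $3/2$ times that of $m_0$.
Hence, for all functions $\psi(e)$ and $\psi'(o,e')$,
\[
E_m(\psi-\psi')^2\ge\tfrac14E_{m_0}(\psi-\psi')^2
\ge c\operatorname{Var}_{m_0}\psi\ge\tfrac23c\operatorname{Var}_m\psi .
\]
This is the required bound on the maximal correlation.
\end{proof}

We shall use the following consequence of the definition of $Q$. Let $R_j$ be
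predictable moderate polynomials and $c_j$ constants. Then, outside a
$Q$-negligible event,
\begin{equation}\label{5.7}
\Big|\sum_{j\text{ ordinary}}c_j\langle R_j(\zeta_j)\rangle\Big|
\le N^C\Big\{\Big(\sum c_j^2\Big)^{1/2}+\ep\sum|c_j|\Big\},
\end{equation}
where the centring uses $a(y_{j-1})$. Indeed, after truncation at
$|\zeta_j|\le N$, the variables $\langle R_j(\zeta_j)\rangle$ are bounded by $N^C$
and have conditional means $O(\ep N^C)$. Azuma's inequality then gives
(\ref{5.7}).

\begin{lemma}\label{l6}
Let $\delta_i=|\hat a_i-a(y_{i-1})|+|\hat\Gamma_i-a'(y_{i-1})|$. Under $Q$, w.h.p.
\[
\Delta\sum_{i\text{ ordinary}}\delta_i^2\le T\Delta^\rho N^C .
\]
Moreover, w.h.p.\ there are at most $TN$ gaps, and in each of them
$|\hat a_--a(y)|+|\hat a_+-a(y')|\le\sqrt\ep\,N^C$.
\end{lemma}

\begin{proof}
By Lemma \ref{l5}, we may check each property of the labelled sample under
whichever of the two laws is convenient. The number of gaps is controlled by
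Markov's inequality. Under (a) and (b), recursion (\ref{2.1}) gives
$|y_j-X_j|\le C\ep N$ at the ends of all rounds.

Consider a window of $m$ consecutive ordinary rounds after cell $j_0$, with
$1/\ep\le m\le m^*$. Put $h=\ep\sqrt m$ and $x_j=(y_j-y_{j_0})/h$. By (b),
$|x_j|\le CN$. We claim that w.h.p., for all such windows and all quadratic
polynomials $\psi$ with unit coefficient norm,
\begin{equation}\label{5.8}
\sum_{j_0\le j<j_0+m}\psi(x_j)^2\ge mN^{-C}.
\end{equation}

We prove this under the true law with $U_j=(X_j-X_{j_0})/h$ in place of $x_j$. This
suffices, since $|U_j-x_j|\le CN\sqrt\ep$. Let $k=\lfloor m/M\rfloor$. Given the
past, $(X_{j+k}-X_j)/\sqrt{k\Delta}$ differs from a $\sN(0,a(X_j))$ vector by
$o(1)$ in probability, uniformly. If $|U_j|\le CN$, then $\psi(U_{j+k})$ is a
quadratic polynomial in this normalized increment, with coefficient norm at least
$N^{-C}$. A nonzero polynomial vanishes only on a null set. By compactness, for a
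larger $C$, the conditional probability that $|\psi(U_{j+k})|\le N^{-C}$ is
therefore at most $1/2$.

The window contains $k$ disjoint progressions with step $k$ and $M$ terms each.
The probability that a given progression has $|U_j|\le CN$ and
$|\psi(U_j)|\le N^{-C}$ at all its terms is at most $2^{1-M}$, which is negligible.
Take a union bound over the windows, the progressions, and a net of polynomials
with mesh $N^{-C'}$ for a large $C'$. This proves (\ref{5.8}).

Under $Q$, (\ref{5.7}) shows that the sum over a window of
$\zeta_j\zeta_j^\top-a(y_{j-1})$, weighted by any monomial of degree at most two
in $x_{j-1}$, is at most $N^C\sqrt m$. On the window, $a$ is within $C(hN)^\beta$
of a quadratic polynomial. Together with (\ref{5.8}), this gives
\[
\delta_i^2\le N^C\big\{h^{2\beta-2}+(mh^2)^{-1}\big\}
=N^C\big\{(m\Delta)^{\beta-1}+(m^2\Delta)^{-1}\big\}.
\]
For windows with $m<1/\ep$ we use $\delta_i\le C$. At $m=m^*$ both terms in the
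braces are of order $\Delta^{(\beta-1)/(\beta+1)}$. Each run adds at most
$N^C\Delta\sum_m\min\{1,(m^2\Delta)^{-1}\}\le\ep N^C$ for its shorter windows.
Since $\rho\le1/2$, the first assertion follows.

The error of $\hat a_\pm$ is at most $N^C(m^{-1/2}+\ep\sqrt m)$ with
$m=\lceil1/\ep\rceil$. This gives the second assertion.
\end{proof}

\subsection{The proof of Theorem \ref{thm1}}

\begin{proof}
By Lemma \ref{l5}, we may assume that the labelled integrated sample has law $Q$.

\textbf{Firstly}, we show that $Z$ stays close to $y$. Put
$\bar\delta_i=\sum_{j\le i}\theta^{i-j}\delta_j$, where the sum is over the
current run. By (\ref{2.3}) and (\ref{2.4}), the coefficients of
$\hat F_i-F_i$, as a polynomial in $\zeta_i$, are at most $N^C\bar\delta_i$.
Within a run,
\[
D_i=\ep\sum_{j\le i}(1-\ep)^{i-j}F_j+\ep\sum_{j\le i}(1-\ep)^{i-j}(\hat F_j-F_j).
\]
Both $F_j+u_{j-1}$ and $u_j+\theta u_{j-1}$ are centred polynomials in $\zeta_j$.
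Solving the recursion for $u$, we see that the first sum consists of two sums of
the form (\ref{5.7}), with $|c_j|\le C\ep(1-\ep)^{i-j}$. It is therefore at most
$\sqrt\ep\,N^C$, for all $i$ and all starting points of the run. The second sum is
a convolution with weights of total mass at most one, which is a contraction in
$\ell^2$. By Lemma \ref{l6}, w.h.p.
\begin{equation}\label{5.9}
\Delta\sum_i(|D_i|^2+\bar\delta_i^2)\le T\Delta^\rho N^C .
\end{equation}

\textbf{Secondly}, we identify the law of $Z$. Let $Z^*$ be the labelled sequence
obtained from (\ref{2.5}) by filling each gap from $\sK^D(y',a(y'))$, with the
true matrix. In an ordinary round,
\[
(Z_i-Z_{i-1})/\ep=\zeta_i+\ep F_i+\ep(\hat F_i-F_i-D_{i-1}).
\]
By (\ref{2.4}),
\[
p^q(f)+f\cdot F_i^\sharp(f)=\mu\cdot f+\tfrac12\st(f,f;f).
\]
Lemma \ref{l2}(i) shows that the normalized increment has the law
$\sG(a;\mu\cdot f+\frac12\st(f,f;f))$, up to
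$\ep N^C(\bar\delta_i+|D_{i-1}|+\ep)$ in $H$.

Now apply Lemma \ref{l3} with $e=D_{i-1}$ and constant $\phi=f$. For the true
increment from $Z_{i-1}$, it gives the same symbol plus
$\frac12f^\top\Gamma[D_{i-1}]f$. The extra term is controlled by (\ref{5.3}). For
the gap branch, apply Lemma \ref{l4} with $e=D_{i-1}$. Let $\ell_k$ be the squared
Hellinger distance between the law of round $k$ of $Z^*$, given the full past, and
the transition of the direct sample. If this round starts at cell $i$, we obtain
\[
\ell_k\le C\Delta^{1+s}+\Delta^{1+\rho}N^C+\Delta N^C(\bar\delta_i^2+|D_{i-1}|^2).
\]
Also $\ell_1=o(1)$. By (\ref{5.9}) and (\ref{3.1}), $\sum_k\ell_k\to0$ in
probability.

Fix $x>0$. The $\ell_k$ are predictable, so we can stop $Z^*$ just before their
sum exceeds $x$ and continue it with the direct transitions. Apply Lemma
\ref{l1}, with no hidden state, to the direct sample and this modified sequence.
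By convexity, conditioning only on the past of the sequence does not increase the
expected $H^2$. So the law of $Z^*$ is within
$C\sqrt x+Q(\sum_k\ell_k>x)$ of that of the labelled direct sample. As $x$ is
arbitrary, their distance tends to zero.

\textbf{Thirdly}, we replace the true matrices in the gaps by their estimates.
Given the core, the gaps of $Z^*$ are independent, and the $\hat a_\pm$ are fixed.
Each gap is generated from at most $CM$ Gaussian vectors. By Lemma \ref{l6},
replacing $a(y')$ by $\hat a_+$ in all gaps costs w.h.p.\ at most
$T\ep N^C\to0$ in $H^2$. This proves the assertion for $\Phi_n$.

For $\Psi_n$, note that $\zeta\mapsto\zeta+\ep\hat F_i(\zeta)$ is injective on
$|\zeta|\le N$, and that its coefficients depend only on earlier rounds. So, applied
to $Z^*$, the backward recursion recovers the core outside a negligible event.
Applied to the direct sample, it therefore produces a core whose law is within
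$o(1)$ of the law of the core under $Q$.

Under $Q$, later rounds depend on a gap only through $y'$. Given the core, the gaps
are thus independent, with laws $\int\sK^I(y+\ep e,y',a(y),a(y'))\,\pi(de)$. We
replace $a(y)$, $a(y')$ and $\pi$ by $\hat a_-$, $\hat a_+$ and
$\sN(0,P\hat a_-)$. By (\ref{5.3}) and Lemma \ref{l6}, this again costs w.h.p.\ at
most $T\ep N^C$ in $H^2$. The result is the output of $\Psi_n$.
\end{proof}

\subsection{The proof of Theorem \ref{thm2}}

\begin{proof}
Pass to a subsequence on which one of $n\Delta^{1+s}$, $n\Delta^\beta$ and
$T\ep^\gamma$ is bounded below. Markov kernels contract both Hellinger distance
and total variation. It is therefore enough to find two parameters whose distance
in the direct experiment exceeds their distance in the integrated experiment by a
fixed amount.

\medskip\noindent\emph{The drift and the diffusion matrix.} Take $\nu=0$, and let
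all coordinates but the first be independent Brownian motions with a fixed initial
law. They can then be ignored. Fix a large $\kappa$ and a small
$\omega\le1/\kappa$, and put
\[
b=\omega/\sqrt n,\qquad G(v)=v-(b/\kappa)\sin\kappa v,\qquad m=-G''/(2G').
\]
Let $dB=m(B)\,dt+dW$ on $[0,n]$. Let $B_0$ have density proportional to $1/G'$ on
an interval that starts at zero, consists of whole periods, and has length between
$1/\ep$ and $2/\ep$. Then $\kappa B$ is stationary modulo $2\pi$, and $G(B)$ has no
drift. We consider three processes:
\begin{itemize}
\item the null process $X_t=\ep B_{t/\Delta}$ with $\omega=0$, which is a Brownian
motion;
\item alternative 1, $X_t=\ep B_{t/\Delta}$, whose drift has $s$-H\"older norm at
most $C_\kappa\omega(n\Delta^{1+s})^{-1/2}$;
\item alternative 2, $X_t=\ep G(B_{t/\Delta})$, which has zero drift and
$\|a-1\|_{C^\beta}\le C_\kappa\omega(n\Delta^\beta)^{-1/2}$.
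\end{itemize}
The initial densities have uniformly bounded variation, since $b\kappa\le\ep$. So
for $L\ge L_0$ and small $\omega$, the null process and the relevant alternative
belong to $\Theta_n$.

In the direct experiment, consider $S=n^{-1/2}\sum_i\cos(\kappa X_i/\ep)$. For
large $\kappa$ and $n$, the one-step transition of $\kappa B$ modulo $2\pi$ is
within $1/4$ of the uniform law. The covariances therefore decay geometrically,
and $\operatorname{Var}S$ is bounded by an absolute constant in all three cases.
Integration against the invariant density gives the means $0$, $\omega/2+o(1)$
and $\omega+o(1)$. Since $|E_1S-E_0S|\le H\,(2E_0S^2+2E_1S^2)^{1/2}$, both
alternatives satisfy
\begin{equation}\label{5.10}
H_{\rm direct}\ge c\omega-o(1),
\end{equation}
with $c$ independent of $\kappa$.

Next consider alternative 1 in the integrated experiment. Up to $o(1)$ in $H$, we
may use the null initial law and the drift $-\frac12b\kappa\sin\kappa v$. Under the
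null law put $\mathcal M=n^{-1/2}\int_0^n\sin(\kappa B)\,dB$, whose quadratic
variation is at most one. The likelihood ratio of the paths is
$1-\frac12\omega\kappa\mathcal M+O(\omega^2\kappa^2)$ in $L^2$. We claim that
\begin{equation}\label{5.11}
\|E[\mathcal M\mid\tX_1,\dots,\tX_n]\|_2\le C\kappa e^{-c\kappa^2}+o(1).
\end{equation}

To prove this, split the integral over the intervals
$I_j=[j-\frac12,j+\frac12]$. The two end pieces contribute $O(n^{-1/2})$. Treat
even and odd $j$ separately. For each parity, condition also on $B_0$ and on all
the corresponding values $B_{j\pm1}$. The information on $[j-1,j+1]$ then consists
of $B_{j-1}$ and three orthonormal Wiener integrals $\xi_l=\int g_l\,dB$. Put
$v_t=E[\sin\kappa B_t\mid B_{j-1},\xi]$. Gaussian integration by parts gives
\[
E\Big[\int_{I_j}\sin(\kappa B)\,dB\ \Big|\ B_{j-1},\xi\Big]
=\sum_{l=1}^3\int_{I_j}g_l(t)\,(\xi_l-\partial_{\xi_l})v_t\,dt .
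\]
The $g_l$ are continuous on $[j-1,j+1]$, so the conditional variance of $B_t$ is
bounded below on $I_j$. Hence $|v_t|\le e^{-c\kappa^2}$ and
$|\partial_\xi v_t|\le C\kappa e^{-c\kappa^2}$. For $j$ of one parity, these
conditional expectations are martingale differences. This proves (\ref{5.11}). For
alternative 1 we conclude that
\begin{equation}\label{5.12}
H_{\rm integrated}\le C\omega\kappa^2(e^{-c\kappa^2}+\omega)+o(1).
\end{equation}

For alternative 2, we compare the cell averages of $G(B)$ with those of $B$.
Condition on the values of $B$ at the integers. The cells are then independent.
Each has density proportional to $\exp\{-\frac12\int(m^2+m')(B_t)\,dt\}$ relative
to the Brownian bridge. Write the path in a cell as its chord, plus $6t(1-t)A$,
plus a remainder with zero integral, and condition also on the remainder. The
density $\varrho$ of $A$ is the $\sN(0,1/12)$ density times a factor that is
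$1+O_\kappa(b)$ in $C^1$. Passing from $B$ to $G(B)$ replaces $A$ by $A+k(A)$,
where
\[
|k|\le b/\kappa,\qquad k'(A)=-b\int_0^16t(1-t)\cos(\kappa B_t)\,dt .
\]
By a change of variables, the Hellinger distance between the two conditional laws
is
\[
\big\|\sqrt{\varrho(\cdot+k)(1+k')}-\sqrt\varrho\big\|_2
\le C\|k\|_\infty\|(\sqrt\varrho)'\|_2+\|k'\|_{L^2(\varrho)} .
\]
Under Wiener measure,
$E\,k'^2\le Cb^2\iint e^{-\kappa^2|t-t'|/2}\,dt\,dt'\le Cb^2/\kappa^2$. The law of
$B$ on one cell has density $1+O_\kappa(b)$ relative to Wiener measure, so the same
bound holds for $B$. Summing over the $n$ cells gives
$H^2\le C\omega^2/\kappa^2$. Thus alternative 2 satisfies (\ref{5.12}) with the
extra term $C\omega/\kappa$.

Choose first $\kappa$ large and then $\omega$ small. Both upper bounds are then at
most $c\omega/2+o(1)$, with $c$ as in (\ref{5.10}). This settles the first two
cases.

\medskip\noindent\emph{The jump kernel.} Suppose that $T\ep^\gamma$ is bounded
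below. Take $\mu=0$, $a=I$ and a fixed initial density. Let jumps occur at rate
$\omega/T$, with sizes distributed as $\sN((1\pm\ep)\mathbf e_1,\ep^2I)$, where
$\mathbf e_1$ is the first basis vector. The modulus in Assumption \ref{a2} at a
shift $v$ is at most
\[
C(\omega/T)\min(1,|v|/\ep)\le C\omega|v|^\gamma/(T\ep^\gamma).
\]
So both signs give parameters in $\Theta_n$ when $\omega$ is small. There is exactly
one jump with probability $\omega e^{-\omega}$, and more than one with probability at
most $\omega^2$. Put $\Lambda(v)=\|\sN(1,v)-\sN(-1,v)\|$, which is strictly
decreasing in $v$.

In the direct experiment, consider the event that some increment of the first
coordinate exceeds one. Since $\Delta\log n\to0$, the total variation distance is at
least $\omega e^{-\omega}\Lambda(2)-\omega^2-o(1)$.

In the integrated experiment, suppose that there is exactly one jump, in cell $i$
with $1<i<n$. Reveal $i$ and the whole path outside cells $i-1,i,i+1$. Let $v$ be the
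fraction of cell $i$ that follows the jump. Condition on the Brownian path and the
jump size in the first coordinate. The first coordinate of $\tX_i-X_{i-2}$ is then an
affine function of the uniform variable $v$, and this function tends to the identity
in probability. Given $v$, the data from the other coordinates in the three cells,
centred at $X_{i-2}$ and divided by $\ep$, are nondegenerate Gaussian with a
covariance that is continuous in $v$. So the joint conditional law of all these
observations converges in total variation to a law that depends neither on the
conditioning nor on the sign. They can be discarded at a cost of $o(1)$.

What remains is the first coordinate of $X_{i+1}-X_{i-2}$, together with those of
$\tX_{i-1}-X_{i-2}$ and $X_{i+1}-\tX_{i+1}$. The law of the last two does not depend
on the sign. Given them, the first is Gaussian, with a mean shifted by $\pm\ep$ and
with variance $\ep^2(1+\frac14+1+\frac14)=\frac52\ep^2$. The total variation
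distance is therefore at most $\omega e^{-\omega}\Lambda(5/2)+\omega^2+o(1)$. Since
$\Lambda(5/2)<\Lambda(2)$, a small $\omega$ completes the proof.
\end{proof}

\end{document}
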